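# Ergodicity of adaptive RJ-MCMC for conditional copula BART models with unbounded terminal node values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Leisen, Villa and Wilson (2025) fit conditional copulas with Bayesian additive regression trees (BART) and an adaptive reversible jump sampler. Their ergodicity theorem treats one tree at a time, and it rests on uniform bounds that fail when the terminal node values range over the real line. We prove ergodicity of the complete sampler with no bound on these values or on the adapted covariance. For their five copula families, any data, and prior variances that are fixed or truncated at any level, we obtain a total variation rate $\eta^{-1+\epsilon}$ after $\eta$ iterations, a strong law and a central limit theorem. Without truncation the posterior can have polynomial tails. In that case one finite moment of order above three gives convergence outside an event whose probability is polynomially small in the length of the non-adaptive phase. We also show that, without truncation, one observation with equal ranks can make the posterior improper.

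## 1 Introduction

Conditional copulas (Patton 2006) describe how the dependence between random variables changes with a covariate. Basu et al. (2025) modelled the copula parameter by a sum of regression trees (Chipman et al. 2010), with the loss-based tree prior of Serafini et al. (2024). As no conjugate prior is available, they used reversible jump Markov chain Monte Carlo (RJ-MCMC; Green 1995), learning the proposal variances from the past in the manner of Haario et al. (2001). Their Theorem 4.1 asserts diminishing adaptation and a uniform form of containment for the reversible jump update of one tree, with the other trees and the prior variance held fixed. The proof uses acceptance ratios bounded away from zero and a bounded empirical covariance. Such bounds are natural for bounded terminal node values, but the model gives these values a Gaussian prior. Moreover, ergodicity of the separate updates does not by itself imply ergodicity of their adaptive composition.

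The general theory does not close this gap. Roberts and Rosenthal (2007) assume containment, and Chotard (2026) derives it after assuming that the states and parameters are bounded in probability. The limit theorems and rates of Andrieu and Moulines (2006), Andrieu and Atchadé (2007) and Atchadé and Fort (2010) use reprojections or drift conditions that are uniform in the parameter. Łatuszyński et al. (2013) treat adaptive Metropolis-within-Gibbs samplers under conditions that are uniform over the proposals. Qin (2023) proves geometric ergodicity of trans-dimensional chains without adaptation. The closest result on an unconstrained empirical covariance is that of Saksman and Vihola (2010), which concerns a single Metropolis block in fixed dimension and a differentiable target with super-exponential tails and regular contours.

In this article, we analyse the whole backfitting sampler with its adaptation unchanged. We prove that the covariance converges, and we obtain the conclusions listed in the abstract from every initial forest. The likelihood need not be smooth or, for bounded prior variances, bounded. For polynomial tails, our moment threshold does not depend on the number of trees or observations. It covers the default hyperprior of Basu et al. for the Gaussian, Student-t and Frank families, provided no observation lies on a diagonal of the unit square.

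Section 2 fixes notation and Section 3 gives the model. Section 4 describes the sampler and states the results, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Conditional copula

We observe pairs $(u_{1i},u_{2i})\in(0,1)^2$ with covariates $x_i$, for $1\le i\le n$. Given the covariates, the pairs are modelled as independent with copula densities $c(u_{1i},u_{2i}\mid\theta(x_i))$. The data are fixed throughout.

### 2.2 Loss-based BART

Let $\mathcal T$ be the finite set of binary trees that split at observed covariate values and have no empty terminal node. A tree $T$ has $n_L(T)\le n$ terminal nodes, with values $M\in\mathbb R^{n_L(T)}$. The loss-based prior $\pi(T)$ penalises the size and imbalance of $T$. We use only that it is positive on $\mathcal T$.

A *forest* is $y=(T_k,M_k)_{k\le m}$, and $|y|$ is its largest absolute terminal node value. Let $V_k\in\mathbb R^n$ contain the values that tree $k$ assigns to $x_1,\dots,x_n$, and put $f=\sum_kV_k$.

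## 3 Conditional Copula Modelling

For a link function $h$, let $\theta(x_i)=h(f_i)$ and $L_i(z)=c(u_{1i},u_{2i}\mid h(z))$. The state is $s=(y,\sigma_1^2,\dots,\sigma_m^2)$, and the posterior is
$$
\pi(ds)\propto\prod_{i=1}^nL_i(f_i)\prod_{k=1}^m\pi(T_k)\,\mathcal N(M_k;0,\sigma_k^2\mathbf I)\,dM_k\,H(d\sigma_k^2).\tag{1}
$$

**Choice of link functions.** As in Basu et al., $h(z)$ is $\tanh(z/2)$ for the Gaussian and Student-t families, $e^z$ for Clayton, $1+e^z$ for Gumbel and $z$ for Frank. The Student-t degrees of freedom $\nu$ are fixed. We call observation $i$ *diagonal* if $u_{1i}=u_{2i}$. For the Gaussian, Student-t and Frank families, we also call it diagonal if $u_{1i}+u_{2i}=1$.

**Choice of hyperprior.** We call $H$ *bounded* if it is a point mass at some $\bar\sigma^2>0$, or $\mathrm{InvGamma}(a,b)$ conditioned on $(0,\bar\sigma^2]$. We call it *untruncated* if it is $\mathrm{InvGamma}(a,b)$. The theorem of Basu et al. holds the variance fixed, and their experiments use the untruncated hyperprior with $(a,b)=(1,2)$.

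## 4 RJ-MCMC for Parameter Estimation

### 4.1 Backfitting algorithm

A parameter $\gamma$ consists of a variance $\gamma_{k,\mathcal I}$ for every tree $k$ and every nonempty $\mathcal I\subseteq\{1,\dots,n\}$. Any Gaussian proposal for a node of tree $k$ containing the observations $\mathcal I$ has this variance. A *sweep*, with kernel $\mathcal K_\gamma$, performs three *steps* for each $k=1,\dots,m$ in turn.

1. **Tree step.** Propose a grow, prune, change or swap move and apply the Metropolis–Hastings rule. A grow move draws two independent values centred at the old one. A prune move draws one value centred at the mean of the two old ones, weighted by node size. Change and swap moves keep $M_k$.
2. **Value step.** Update $M_k$ by Gaussian random walk Metropolis, either jointly or node by node.
3. **Variance step.** Draw $\sigma_k^2$ from its full conditional.

The probability $q(T,T')$ of proposing $T'$ from $T$ depends only on the trees and is positive for all valid grow and prune moves. Impossible moves leave the tree unchanged and a change move may redraw the current rule, so $q(T,T)>0$. Every step is $\pi$-reversible.

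### 4.2 Proposal for RJ-MCMC

The initial state $S^0$ is an arbitrary forest, with variances drawn from their full conditionals. For a fixed $\epsilon_0>0$ and $\eta\ge2$, the rule of Basu et al. is
$$
C_k^\eta=\mathrm{Cov}(V_k^1,\dots,V_k^\eta)+\epsilon_0\mathbf I,\qquad
\hat\Gamma^\eta_{k,\mathcal I}=\frac{2.4^2}{(\#\mathcal I)^3}\sum_{i,j\in\mathcal I}[C_k^\eta]_{ij}.\tag{2}
$$
Fix $\eta_0\ge1$ and a parameter $\gamma^0$. Put $\Gamma^\eta=\gamma^0$ for $\eta\le\eta_0$ and $\Gamma^\eta=\hat\Gamma^\eta$ afterwards. Given the history $\mathcal G^\eta$, the state $S^{\eta+1}$ has law $\mathcal K_{\Gamma^\eta}(S^\eta;\cdot)$. All proposal variances are at least some constant $\gamma_->0$, and no upper bound is imposed. Let $\gamma^*$ be given by (2) with the posterior covariance of $V_k$ in place of the sample covariance.

### 4.3 Convergence of the adaptive RJ-MCMC algorithm

Our assumptions concern the model only.

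**Assumption 4.1.** For each $i$, $\log L_i=-\psi_i+\rho_i$. Here $\psi_i\ge0$ is convex with $|\psi_i'|\le C(1+\psi_i)$ almost everywhere, and $\rho_i$ is measurable and locally bounded.

**Assumption 4.2.** Either $H$ is bounded and every $\rho_i(z)=o(z^2)$ as $|z|\to\infty$, or $H$ is untruncated and every $\rho_i$ is bounded.

A likelihood bounded away from zero and infinity satisfies these with $\psi_i=0$. They also allow Gaussian, logistic, probit and Poisson regression. Below, $\varphi$ is any measurable function with $|\varphi(s)|\le C(1+|y|^2)$, such as the conditional Kendall's tau at a given covariate value.

**Theorem 4.1.** *Let Assumptions 4.1–4.2 hold and let $0<\epsilon<1/100$. Suppose that $H$ is bounded or, more generally, that $\pi(|y|^{p_0})<\infty$, where $p_0$ depends only on $\epsilon,m,n$. Then the following hold for every initial forest and every $\eta_0$.*

1. *Stability: $\Gamma^\eta\to\gamma^*$ almost surely.*
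2. *Diminishing adaptation and containment: for every $s$, $\|\mathcal K_{\Gamma^{\eta+1}}(s;\cdot)-\mathcal K_{\Gamma^\eta}(s;\cdot)\|_{TV}\to0$ almost surely, and*
$$
\lim_{l\to\infty}\limsup_{\eta\to\infty}\mathbb E\|\mathcal K^l_{\Gamma^\eta}(S^\eta;\cdot)-\pi\|_{TV}=0.\tag{3}
$$
3. *Ergodicity: $\|\mathbb P(S^\eta\in\cdot)-\pi\|_{TV}=O(\eta^{-1+\epsilon})$.*
4. *Strong law: $\eta^{-1}\sum_{t=1}^\eta\varphi(S^t)-\pi(\varphi)=O(\eta^{-1/2+\epsilon})$ almost surely.*
5. *Central limit theorem: $\eta^{-1/2}\sum_{t=1}^\eta\{\varphi(S^t)-\pi(\varphi)\}\Rightarrow\mathcal N(0,v_\varphi)$, where*
$$
v_\varphi=\mathrm{Var}_\pi(\varphi)+2\sum_{j\ge1}\mathrm{Cov}_\pi(\varphi,\mathcal K_{\gamma^*}^j\varphi)<\infty .
$$

The order $p_0$ is large. The next result needs far fewer moments, at the price of an exceptional event.

**Theorem 4.2.** *Let Assumptions 4.1–4.2 hold and let $\pi(|y|^p)<\infty$ for some $p>3$. For every initial forest there are $c,C>0$ with the following property. For every $\eta_0$ there is an event $\Omega_0$ with $\mathbb P(\Omega_0)\ge1-C\eta_0^{-c}$ such that, almost surely on $\Omega_0$,*
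$$
\Gamma^\eta\to\gamma^*\qquad\text{and}\qquad\frac1\eta\sum_{t=1}^\eta\varphi(S^t)\to\pi(\varphi).
$$
*Moreover, $\|\mathbb P(S^\eta\in\cdot\,,\Omega_0)-\mathbb P(\Omega_0)\pi\|_{TV}\le C\eta^{-c}$ for $\eta\ge\eta_0$.*

We now check the hypotheses for the copula families.

**Proposition 4.3.** *Consider any of the five families.*

1. *If $H$ is bounded, both assumptions hold for all data.*
2. *If $H$ is untruncated and no observation is diagonal, both assumptions hold and $\pi(|y|^p)<\infty$ for $p<2a$. For the Gaussian, Student-t and Frank families, this extends to $p<4a+1$, and to all $p$ when $m=1$.*

So Theorem 4.1 always applies when $H$ is bounded. In the second case, it applies to a single tree for the three named families and every $a>0$. For any $m$, Theorem 4.2 applies to these families when $a>1/2$, and to Clayton and Gumbel when $a>3/2$. The last result shows that some restrictions are necessary.

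**Proposition 4.4.**

1. *Whenever (1) is proper, $\sup_s\|\mathcal K_\gamma^l(s;\cdot)-\pi\|_{TV}=1$ for all $\gamma$ and $l$. The same is true of the tree step alone with its conditional target.*
2. *Let $H$ be untruncated and the family be Gaussian, Student-t, Clayton or Gumbel. If a diagonal observation shares its covariate value with no other observation, then (1) is improper.*
3. *Let $H$ be untruncated with $a\le1$, the family be Clayton or Gumbel, and no observation be diagonal. Then (3) and the weak law of large numbers for bounded functions cannot both hold.*

By part 1, the uniform containment bound of Basu et al. is false for real-valued terminal nodes. Statement (3) is the version that the coupling argument of Roberts and Rosenthal (2007) needs. Part 2 matters for rank-based pseudo observations: even for independent continuous variables, some observation has equal ranks with probability tending to $1-e^{-1}$.

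The theorems are proved in Appendix A and the propositions in Appendix B.

## 5 Conclusion

With fixed or truncated prior variances, the adaptive sampler is valid for all five families and all data. It is asymptotically as efficient as the sampler that knows the posterior covariance. Truncation also removes the risk of an improper posterior.

Two questions remain for the untruncated hyperprior. We have not shown that the exceptional event of Theorem 4.2 has probability zero when only few moments exist. Our results also do not cover posteriors with no moment above order three. These include the Clayton and Gumbel models with $a=1$, where Proposition 4.4 rules out an argument through containment.

## Appendix A. Proof of Ergodicity

We confine the sampler to a slowly growing set and compare it there, over short windows, with a chain whose parameter is frozen. Freezing follows Roberts and Rosenthal (2007), and slowly growing bounds follow Saksman and Vihola (2010). Lemma A.3 uses decomposition ideas found in Madras and Randall (2002) and Schlichting (2018). Lemma A.4 uses the truncation device of Goel et al. (2006) and a variant of the maximal inequality of Kipnis and Varadhan (1986).

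### A.1 Notation

Let $N$ be large, fix $K\ge1$, $\alpha>0$ and $\beta\in(0,1/5)$, and put
$$d=mn,\qquad R=N^\beta,\qquad\delta=1/\log N.$$
Constants $c,C$ may change from line to line, but never depend on $N$ or $\eta_0$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. Unmarked norms and inner products of functions are those of $L^2(\pi)$. Distances between parameters, or between forests with the same trees, are in the maximum norm. Define
$$
\Psi(y)=\sum_i\psi_i(f_i),\qquad U(s)=\Psi(y)+\sum_k\Big\{\frac{1+\|M_k\|^2}{\sigma_k^2}+|\log\sigma_k^2|\Big\},
$$
$$
G^\circ=G_N^\circ=\{U\le K\log N\},\qquad G=G_N=G^\circ\cap\{|y|\le R\}.
$$
A path *leaves* a set if it is outside the set initially or after some step.

The marginal density of the forest is $\pi(y)\propto\prod_iL_i(f_i)\prod_k\pi(T_k)\phi_k(\|M_k\|)$, where the marginal prior $\phi_k$ is decreasing and
$$
\begin{aligned}
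\phi_k(x)&\asymp(1+x)^{-2a-n_L(T_k)}&&\text{if $H$ is untruncated},\\
\phi_k(x)&=N^{o(1)}e^{-x^2/(2\bar\sigma^2)}\ \text{ for }x^2=O(\log N)&&\text{if $H$ is bounded}.
\end{aligned}\tag{4}
$$
Let $Y^\circ$ be the set of forests with $\Psi\le K\log N$ and $|y|\le N^K$. If $H$ is bounded, replace the last condition by $|y|^2\le\bar\sigma^2K\log N$. This set contains the forest of every state in $G^\circ$. Assumption 4.1 gives $1+\psi_i(z+x)\le e^{C|x|}(1+\psi_i(z))$. Together with (4), this yields the following fact.

**(R)** Within distance $3\delta$ of $Y^\circ$, we have $\rho_i(f_i)=o(\log N)$ and $\pi(y)\ge N^{-C}$. In this region, moving the terminal node values by $O(\delta)$ changes each $L_i(f_i)$ and $\phi_k$ by a factor $N^{o(1)}$, and by a bounded factor if $H$ is untruncated.

### A.2 Lemmas

The first lemma accommodates a deterministic initial forest. Let $\lambda$ be Lebesgue measure plus an atom of mass $1/N$ at each initial terminal node value. Define $\pi_N\ge\pi$ by replacing Lebesgue measure with $\lambda$ for every terminal node value in (1), keeping the normalising constant.

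**Lemma A.1.** *The law of $S^0$ is at most $CN^d\pi_N$. Every step $P$ with proposal variances at least $\gamma_-$ satisfies $\pi_NP\le(1+C/N)\pi_N$. There is $\kappa>0$, independent of $K$, with*
$$
\pi_N(e^{\kappa U})\le C,\qquad \pi_N(G^c)\le CN^{-\kappa K}+C\pi(|y|>R-1).
$$
*In particular, all posterior moments of $|y|$ are finite if $H$ is bounded.*

*Proof.* The initial forest has $\pi_N$-mass at least $cN^{-d}$, which gives the first claim.

The proposal densities are uniformly bounded. After division by $1+C/N$ they are therefore sub-probability densities with respect to products of $\lambda$. Use these proposals with the original acceptance probabilities, and treat the missing mass as a rejection. The detailed balance identity is unchanged, so the resulting kernel $P'$ preserves $\pi_N$. Also $P\le(1+C/N)P'$. For node-by-node updates apply this to each node. The variance step preserves $\pi_N$ exactly.

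In both cases of Assumption 4.2, $\sum_i\rho_i(f_i)\le C+\sum_k\|M_k\|^2/(8\sigma_k^2)$. For $\kappa\le1/8$, integrating over the terminal node values gives
$$
\pi_N(e^{\kappa U})\le C\Big(\int(1+\sigma^{-1})^ne^{\kappa/\sigma^2+\kappa|\log\sigma^2|}H(d\sigma^2)\Big)^m,
$$
which is finite for small $\kappa$. Hence $\pi_N(U>K\log N)\le CN^{-\kappa K}$. If $H$ is bounded, then $U\ge|y|^2/\bar\sigma^2$, and $G=G^\circ$ for large $N$. Otherwise, spread each atom over an interval of length $1/N$. By (R), this gives $\pi_N(G^\circ\setminus G)\le C\pi(|y|>R-1)$. ∎

**Lemma A.2.** *Fix $r\in(1,2]$. Two processes have the same initial law, run $l$ sweeps, and are stopped on leaving $G$. Their parameters are functions of the past path. Suppose that, along every path that has not left $G$, these parameters have entries in $[\gamma_-,N]$ and differ by at most $\vartheta$. If $\Delta=\vartheta\sqrt l\log N\le1$, then the path laws are within $C\Delta$ in total variation, and*
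$$\mathbb E'F\le C(\mathbb EF^r)^{1/r}$$
*for every nonnegative function $F$ of the stopped path. Here $\mathbb E,\mathbb E'$ refer to the two processes, in either order.*

*Proof.* Put $r^*=r/(r-1)$, and let $Z$ be the likelihood ratio of one step from $s\in G$. It suffices to show
$$\mathbb EZ^{r^*}\le1+C\vartheta^2\log^2N.\tag{5}$$
Indeed, successive conditioning then bounds the same moment of the path likelihood ratio by $e^{C\Delta^2}$. Hölder's inequality gives the second claim, and the case $r=2$ gives the first. We use the Taylor bound
$$Z^{r^*}\le1+r^*(Z-1)+(r^*\log Z)^2e^{r^*|\log Z|}.$$

In a value step, the log ratio of the proposal densities is at most $C\vartheta(1+\|\xi\|^2)$ in absolute value, where $\xi$ is the standardised increment. The acceptance rule does not involve the parameter, so (5) follows by Jensen's inequality.

In a tree step, an accepted grow or prune move to $s'$ has density
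$$\min\{q_\gamma(s,s'),\ q_\gamma(s',s)\pi(s')/\pi(s)\},$$
where $q_\gamma$ is the proposal density. Since $s\in G$ and $s'$ has the same variances, $\pi(s')/\pi(s)\le N^C$. Let $\Xi$ be the sum of the squared standardised increments of the move and its reverse. Bounding the minimum by the geometric mean shows that the density is at most $N^Ce^{-\Xi/4}$. Also $|\log Z|\le C\vartheta(1+\Xi)$.

The proposal variances are at most $N$. So, for large $C'$, the region $\Xi>C'\log N$ contributes at most $1$ to the integral of $(1+\Xi)^2e^{Cr^*\vartheta(1+\Xi)}$ against this density. On the remaining region, $|\log Z|\le C\vartheta\log N$. These bounds also show that the holding probability changes by at most $C\vartheta\log N$. That probability is at least $\min_Tq(T,T)$, so $|\log Z|\le C\vartheta\log N$ on holding too. This proves (5), because change moves, swap moves and variance steps do not depend on the parameter. ∎

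For a step $P$ write $\mathcal E_P(g)=\langle g,(I-P)g\rangle$. Let $\mathcal E_\gamma$ be the sum of these forms over the $3m$ steps of a sweep.

**Lemma A.3.** *Let $B\ge1$ and let $\gamma$ have entries in $[\gamma_-,CB]$. If $g\in L^2(\pi)$ vanishes outside $G$, then*
$$
\|g\|^2-\frac{\pi(g)^2}{\pi(G)}=\inf_{x\in\mathbb R}\int_G(g-x)^2d\pi\le N^{o(1)}B^nR^2\,\mathcal E_\gamma(g).
$$

*Proof.* **Removing the variances.** Let $\bar g=\pi(g\mid y)$. The variances are independent given $y$, so the Efron–Stein inequality gives $\|g-\bar g\|^2\le\mathcal E_\gamma(g)$. Hence $\mathcal E_\gamma(\bar g)\le C\mathcal E_\gamma(g)$. We may thus assume that $g$ is a function of $y$ vanishing outside $Y=Y^\circ\cap\{|y|\le R\}$, and bound $\inf_x\int_Y(g-x)^2d\pi$.

**Smoothing.** Fix the trees $T=(T_1,\dots,T_m)$. Until the last part of the proof, integrals are over forests with these trees. Suppose that $y,y'$ are within $2\delta$ of $Y$ and differ only in tree $k$, by at most $\delta$. For either version of the value step, the stationary flow from $y$ to $y'$ has density at least
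$$
cB^{-n/2}\prod_i\min\{L_i(f_i),L_i(f_i')\}\;\phi_k(\|M_k\|+\sqrt n\delta)\prod_{k'\ne k}\phi_{k'}(\|M_{k'}\|).
$$
By (R), this is at least $N^{-o(1)}B^{-n/2}\pi(y)$. Changing the trees one at a time and using (R) again, we get
$$
\iint_{|z|\le\delta}\{g(y+z)-g(y)\}^2\,dz\,\pi(dy)\le N^{o(1)}B^{n/2}\mathcal E_\gamma(g).
$$
Let $\tilde g$ be the convolution of $g$ with a smooth mollifier of radius $\delta$. At $y$, the quantity $(\tilde g-g)^2+|\nabla\tilde g|^2$ is at most $C\delta^{-d-2}$ times the inner integral above. Therefore
$$
\int\{(\tilde g-g)^2+|\nabla\tilde g|^2\}\,d\pi\le N^{o(1)}B^{n/2}\mathcal E_\gamma(g).\tag{6}
$$

**Fixed trees.** We claim that, for some number $x_T$,
$$
\int_Y(\tilde g-x_T)^2d\pi\le N^{o(1)}R^2\int|\nabla\tilde g|^2d\pi.\tag{7}
$$
We use the inequality of Brascamp and Lieb (1976): if a probability measure is proportional to a log-concave function times a Gaussian with covariance at most $v\mathbf I$, then $\mathrm{Var}(\tilde g)\le v\,\mathbb E|\nabla\tilde g|^2$ under this measure. For bounded $H$, the claim follows from (4), (R) and the convexity of $\Psi$.

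For untruncated $H$, let $J=\lceil\log_2R\rceil$. For $j\in\{0,\dots,J\}^m$, let $X_j$ be a forest with independent $\mathcal N(0,4^{j_k})$ values in tree $k$, and put
$$
Z_j=\mathbb Ee^{-\Psi(X_j)},\qquad\nu_j(dy)=Z_j^{-1}e^{-\Psi(y)}\,\mathbb P(X_j\in dy),\qquad W_j=Z_j\,2^{-2a\sum_kj_k}.
$$
By (4), $\pi\asymp\sum_jW_j\nu_j$ on $\{|y|\le2R\}$.

Write $j(i)=((j_k-i)_+)_k$. For $i\ge1$, the forest $X_{j(i)}$ has the law of $2^{-i}X_j+\xi$, where $\xi$ is an independent centred Gaussian with variances at most $1$. On the event $|\xi|\le1$, convexity and $\Psi\ge0$ give
$$\Psi(2^{-i}X_j+\xi)\le\Psi(X_j)+\sup_{|z|\le2}\Psi(z).$$
So $Z_{j(i)}\ge cZ_j$, uniformly in $i$ and $j$. It follows that $W_{j(i)}\ge cW_j$ and $\nu_{j(1)}\le C\nu_j$. The latter gives $|\nu_{j(1)}(\tilde g)-\nu_j(\tilde g)|^2\le C\,\mathrm{Var}_{\nu_j}(\tilde g)$. Telescoping from $j(0)=j$ to $j(J)=0$, we find
$$
W_j\int\{\tilde g-\nu_0(\tilde g)\}^2d\nu_j\le C(J+1)\sum_{i=0}^JW_{j(i)}\mathrm{Var}_{\nu_{j(i)}}(\tilde g).
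$$
Apply Brascamp–Lieb with $v=4^J$ and sum over the $(J+1)^m$ values of $j$. This proves (7).

**Joining the trees.** Let $T'$ arise from $T$ by one grow move. On $\{|y|\le1\}\subset Y$, the density $\pi(y)$ is bounded below and the stationary flow of this move has density at least $c/B$. Averaging over the old and new values in $[-1,1]$ bounds $(x_T-x_{T'})^2$ by
$$
CB\,\mathcal E_\gamma(g)+C\int_{Y,\,T}(g-x_T)^2d\pi+C\int_{Y,\,T'}(g-x_{T'})^2d\pi.
$$
There are finitely many $T$, and each is joined to the trivial forest by grow moves. So (6) and (7) complete the proof. ∎

**Lemma A.4.** *Run $w\le N$ sweeps with a deterministic sequence of parameters having entries in $[\gamma_-,CB]$, where $B\ge1$. The following hold uniformly in this sequence and the starting state.*

1. *Start in $G^\circ$ and let $w\ge B^dN^\alpha$. After discarding the paths that leave $G^\circ$ and an event of negligible probability, the law of the final state is at most $N^C\pi$.*
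2. *Start in $G$, let $w\ge B^dR^2N^\alpha$, and let $e$ be the probability of leaving $G$. On paths that do not leave $G$, the law of the final state is at most $2\pi$ plus a measure of negligible mass. The unrestricted law is within $C\sqrt{e+\pi(G^c)}$ of $\pi$ in total variation, up to a negligible term.*
3. *Start from $\pi$ and let $B\le R$. Up to a negligible term, the probability that $|y|$ ever exceeds $R$ is at most $C(1+wB/R^2)\,\pi(|y|>R/4)$.*

*Proof.* **Part 1.** Call a sweep refreshing if all its value step proposals are accepted. Consider the event that all tree steps hold and all value step proposals move by at most $\delta$. The variance used for tree $k$ is the one it had at the start of the sweep. So (R) and the bound on $U$ show that a sweep from $G^\circ$ is refreshing with probability at least $N^{-o(1)}B^{-d/2}$. Staying in $G^\circ$ without a refreshing sweep therefore has negligible probability.

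On the event that a given sweep is refreshing, the new forest has a bounded Lebesgue density and the new variances follow their full conditionals. By (R), the restriction of this law to $G^\circ$ is at most $N^C\pi$. Later sweeps preserve the bound, and we sum over the $w$ sweeps.

**Part 2.** Each step has spectrum in $[-1+c,1]$. Indeed, the tree step holds with probability bounded below and the variance step is a projection. A random walk Metropolis kernel with Gaussian increment density $q$ is positive (Baxendale 2005). To see this, note that its accepted part has quadratic form
$$\int_0^\infty\langle g1_{\pi>t},\,q*(g1_{\pi>t})\rangle_{\mathrm{Leb}}\,dt\ge0.$$
Given the rest of the state, the node-by-node update is a tensor product of such kernels. Thus
$$
\|g\|^2-\|Pg\|^2\ge c\,\mathcal E_P(g).\tag{8}
$$
Let $g_0=g$ and $g_j=P_jg_{j-1}$ along the steps of a sweep, so that $g_{3m}=\mathcal K_\gamma^*g$, the adjoint applied to $g$. We have $\|g_j-g_{j-1}\|^2\le2\mathcal E_{P_j}(g_{j-1})$ and $\mathcal E_{P_j}(g)\le2\mathcal E_{P_j}(g_{j-1})+4\|g-g_{j-1}\|^2$. With (8), these give $\mathcal E_\gamma(g)\le C(\|g\|^2-\|\mathcal K_\gamma^*g\|^2)$. By Lemma A.3, if $g$ vanishes outside $G$ then
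$$
\|\mathcal K_\gamma^*g\|^2\le\|g\|^2-\Lambda^{-1}\{\|g\|^2-\pi(g)^2/\pi(G)\},\qquad\Lambda=N^{o(1)}B^nR^2.\tag{9}
$$

Apply part 1 to the first half of the sweeps, and also discard paths that leave $G$. What remains has a sub-probability density $\varpi_0\le N^C$ relative to $\pi$, supported in $G$. For the second half put $\varpi_{t+1}=1_G\mathcal K_{\gamma_t}^*\varpi_t$. The final density $\varpi$ dominates the restricted law, up to negligible mass.

The function $g=(\varpi_t-2)_+$ is supported on a set of measure at most $1/2$, so $\pi(g)^2\le\|g\|^2/2$. Also $(\varpi_{t+1}-2)_+\le\mathcal K_{\gamma_t}^*g$, and $\pi(G)\ge3/4$ for large $N$. By (9), $\|(\varpi_t-2)_+\|^2$ contracts by $1-1/(3\Lambda)$ in each sweep. This proves the first assertion.

Applying (9) to $\varpi_t$ itself gives $\|\varpi\|^2\le1/\pi(G)$, while $\pi(\varpi)\ge1-e$, both up to negligible terms. To the same accuracy, $\|\varpi-1\|^2\le2\pi(G^c)+2e$. The unrestricted law dominates $\varpi\pi$, so the second assertion follows.

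**Part 3.** Let $A=\{|y|>R\}$ and $\chi=\min\{1,(2|y|/R-1)_+\}$. A step increases $|y|$ by at most $C\sqrt B\max_i|\xi_i|$, for at most $n$ standard normal variables $\xi_i$. By reversibility,
$$
\mathcal E_P(\chi)=\iint\{\chi(s')-\chi(s)\}_+^2\,\pi(ds)P(s;ds')\le CBR^{-2}\pi(|y|>R/4)+Ce^{-cR^2/B}.
$$
Let $P_1=I$, and let $P_2,\dots,P_l$ be the steps in reverse order. Put $v_0=0$ and
$$v_j=\max\{1_A,P_jv_{j-1}\}=P_jv_{j-1}+b_j,$$
where $b_j\ge0$ is supported in $A$. The required probability is $\pi(v_l)=\sum_j\pi(b_j)$. Since $v_j^2\le(P_jv_{j-1})^2+2b_j$, inequality (8) gives $\sum_j\mathcal E_{P_j}(v_{j-1})\le C\pi(v_l)$. Moreover,
$$
\pi(b_j)=\langle\chi,b_j\rangle=\langle\chi,v_j-v_{j-1}\rangle+\langle\chi,(I-P_j)v_{j-1}\rangle.
$$
Summing and applying Cauchy–Schwarz gives $\pi(v_l)\le\pi(\chi)+C\{\pi(v_l)\sum_j\mathcal E_{P_j}(\chi)\}^{1/2}$. Hence $\pi(v_l)\le2\pi(\chi)+C\sum_j\mathcal E_{P_j}(\chi)$. ∎

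We now return to the adaptive sampler. Let $y^t$ be the forest of $S^t$, and put $Q^t=t^{-1}\sum_{j=1}^t|y^j|^2$. For $t\ge2$, the entries of $\hat\Gamma^t$ are at most $C(1+Q^t)$. If $Q^t\le R^2$ and $|y^{t+1}|\le R$, then $Q^{t+1}\le R^2$, and the recursion for the sample covariance gives
$$
|\hat\Gamma^{t+1}-\hat\Gamma^t|\le CR^2/t.\tag{10}
$$
The *frozen continuation* from time $t$ starts at $S^t$. It uses $\gamma^0$ for any sweeps left in the non-adaptive phase, and $\hat\Gamma^t$ afterwards.

**Lemma A.5.** *Let $1\le B\le R^2$, $B^dR^2N^\alpha\le w\le N$ and $t\ge2$. Let $e_t$ be the probability, given $\mathcal G^t$, that the sampler leaves $G$ in the next $w$ sweeps. On $\{S^t\in G,\ Q^t\le B\}$, up to a negligible term,*
$$
\|\mathbb P(S^{t+w}\in\cdot\mid\mathcal G^t)-\pi\|_{TV}\le C\Big\{\frac{w^{3/2}R^2\log N}{t}+e_t^{1/4}+\pi(G^c)^{1/2}\Big\}.
$$

*Proof.* Compare the sampler with its frozen continuation by Lemma A.2, taking $\vartheta=CwR^2/t$ from (10). If $\Delta>1$ the bound is trivial. Otherwise, the stopped laws are within $C\Delta$, and the continuation leaves $G$ with probability at most $Ce_t^{1/2}$. Now apply Lemma A.4(2). ∎

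### A.3 Proof of Theorem 4.1

Put $D=m(n+n^2)$, and choose
$$
\alpha=\beta=\frac{\epsilon}{20(d+2)},\qquad\kappa K=\beta p_0=21+d+3D,\qquad B=R^2,\qquad w=\lceil R^{2d+3}\rceil.
$$
Then $w^2R^2\le N^{\epsilon/4}$ for large $N$, and Lemma A.1 gives $\pi_N(G^c)\le CN^{-21-d-3D}$.

**Confinement.** Rule (2) is a quadratic function of the running sums
$$A^t=\sum_{j=1}^t\big(V_k^j,\,V_k^j(V_k^j)^\top\big)_{k\le m}\in\mathbb R^D.$$
Consider an auxiliary sampler whose sums start from an independent uniform point of $[0,1/N]^D$. Any proposal variance below $\gamma_-$ is raised to $\gamma_-$. Along a path in $G$, its parameters differ from the true ones by at most $CR/N$. Apply Lemma A.2 with $l=N$ and $r=2$, conditionally on the uniform point, and then average. The true probability of leaving $G$ within $N$ sweeps is thus at most $C$ times the square root of the auxiliary one.

For the auxiliary sampler, the initial law of the pair $(s,A)$ is at most $CN^{d+D}\pi_N\otimes\mathrm{Leb}$. A step changes $s$ with $A$ fixed, and multiplies this bound by at most $1+C/N$ by Lemma A.1. Updating the sums translates $A$ by a function of $s$, which preserves the product measure, as for any skew product of this kind. So the bound persists through $N$ sweeps, with a larger $C$.

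At the step on which the path first leaves $G$, the vector $A$ lies in a fixed cube of side $N^2$. A union bound over the steps shows that the auxiliary probability is at most $CN^{1+d+3D}\pi_N(G^c)$. Therefore
$$
\mathbb P(\text{the sampler leaves $G$ within $N$ sweeps})\le CN^{-10}.\tag{11}
$$

**Ergodicity.** Lemma A.5 and (11) give, for $0\le t\le N-w$,
$$
\mathbb E\|\mathbb P(S^{t+w}\in\cdot\mid\mathcal G^t)-\pi\|_{TV}\le CN^{\epsilon/4}/(t+1).\tag{12}
$$
Taking $t=N-w$ proves part 3.

**Strong law and stability.** Assume $\pi(\varphi)=0$ and put $\varphi_N=\varphi1_G-\pi(\varphi1_G)$. Then $|\varphi_N|\le CR^2$. By Hölder's inequality, $|\pi(\varphi1_G)|$ and $\|\varphi-\varphi_N\|$ are $O(N^{-5})$. Let $b_t=\mathbb E\{\varphi_N(S^t)\mid\mathcal G^{(t-w)_+}\}$. By (12),
$$
\sum_{t=1}^N\mathbb E|b_t|\le CN^{\epsilon/2}.\tag{13}
$$
Within each residue class modulo $w$, the variables $\varphi_N(S^t)-b_t$ are martingale differences. Applying Doob's inequality to each class gives
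$$
\mathbb E\max_{\eta\le N}\Big|\sum_{t=1}^\eta\varphi_N(S^t)\Big|\le CR^2\sqrt{wN}+CN^{\epsilon/2}\le CN^{1/2+\epsilon/2}.\tag{14}
$$
Markov's inequality, (11) and the Borel–Cantelli lemma along powers of two prove part 4. Applying part 4 to the entries of $V_k$ and $V_kV_k^\top$ proves part 1.

**Diminishing adaptation and containment.** A stationary chain leaves $G$ within $w$ sweeps with probability at most $Cw\,\pi(G^c)$. Average Lemma A.4(2) over the starting state. Since total variation distance to $\pi$ cannot increase, we obtain
$$
\int\|\mathcal K^N_{\gamma^*}(s;\cdot)-\pi\|_{TV}\,\pi(ds)\le CN^{-9}.\tag{15}
$$
For fixed $s$ and $l$, dominated convergence shows that $\gamma\mapsto\mathcal K^l_\gamma(s;\cdot)$ is continuous in total variation. So part 1 gives diminishing adaptation. By parts 1 and 3, the upper limit in (3) is at most
$$\int\sup_{|\gamma-\gamma^*|<x}\|\mathcal K_\gamma^l(s;\cdot)-\pi\|_{TV}\,\pi(ds)$$
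for every small $x>0$. Letting $x\to0$ and using (15) proves (3).

**Central limit theorem.** By (15) and $\|\varphi-\varphi_N\|=O(N^{-5})$, the covariance at lag $N$ in the series for $v_\varphi$ is $O(N^{-5})$. So the series converges absolutely. By (11), it suffices to treat $N^{-1/2}\sum_{t\le N}\varphi_N(S^t)$.

Let $l=\lceil N^{1/20}\rceil$ and $t_i=i(w+l)$. Split each period $(t_i,t_{i+1}]$ into a gap of length $w$ followed by a block of length $l$. An incomplete last period contributes $o(\sqrt N)$. Centre each block sum given the history at the end of the previous block, and each gap sum given the history at the end of the previous gap. By (13), the centring terms total $o(\sqrt N)$ in $L^1$. The centred gap sums form a martingale with variance $O(Nw^2R^4/l)=o(N)$.

Let $Z_i$ be the $i$th block sum, so that $|Z_i|\le ClR^2=o(\sqrt N)$. Blocks with $t_i<N^{9/10}$ contribute $o(N)$ to $\sum_iZ_i^2$. By (11) and (14), we have $|\Gamma^t-\gamma^*|\le CN^{-1/5}$ throughout $[N^{9/10},N]$, except with probability $CN^{-1/5+\epsilon/2}$.

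For each later block, apply (12) across the gap, and then (10) and Lemma A.2 with $\vartheta=CN^{-1/5}$ across the block. The law of the block given $\mathcal G^{t_i}$ is thus within expected total variation $CN^{-1/6}$ of that of the stationary $\mathcal K_{\gamma^*}$ chain. Hence, uniformly over these blocks,
$$
\mathbb E\big|\mathbb E(Z_i^2\mid\mathcal G^{t_i})-lv_\varphi\big|\le Cl^2R^4N^{-1/6}+o(l)=o(l).
$$
The squared conditional means total $o(N)$ in $L^1$ by (13). So the centred block sums, divided by $\sqrt N$, are uniformly small martingale differences whose total conditional variance tends to $v_\varphi$ in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) proves part 5. ∎

### A.4 Proof of Theorem 4.2

The confinement argument above loses a power of $N$ that depends on the dimension. We avoid this loss by using each window of sweeps to restore the bound $2\pi$ for the next one.

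We may assume that $p\le4$ and that $\eta_0$ is large. Since $p>3$, we can choose $\beta\in(1/(p+2),1/5)$. Then choose $\alpha\in(0,\beta)$ small and $r\in(1,p/2)$ close to $1$ so that
$$
5\beta+2(d+1)\alpha<1,\qquad2\beta+\frac{\beta p-(d+2)\alpha}{r}>1+\alpha.\tag{16}
$$
Put $\kappa K=d+10$, $B=N^\alpha$ and $w=w(N)=\lceil R^2B^{d+1}\rceil$. Then $w\le\sqrt N$ and $w^{3/2}R^2\log N\le N^{1-c}$ for large $N$.

**Initial phase.** Let $N_0=\lceil\eta_0^{c_0}\rceil$ with $c_0$ small. Apply Lemmas A.1 and A.4(1) with $N=w=N_0$ and $B=1$. They give an event $\Omega_1\in\mathcal G^{N_0}$ with $\mathbb P(\Omega_1^c)\le C/N_0$ such that
$$
\mathbb P(S^{N_0}\in\cdot\,,\Omega_1)\le N_0^C\pi,\qquad\sum_{t\le N_0}|y^t|^2\le N_0^C\ \text{ on }\Omega_1.
$$
Choose $c_0$ so that $N_0^C\le\eta_0^{\alpha/2}$. The domination by $\eta_0^{\alpha/2}\pi$ persists through the non-adaptive phase.

On $\Omega_1$, let $\tau$ be the first $t\ge\eta_0/2$ such that the path leaves $G_t$ during sweep $t$ or $Q^t>t^\alpha$. Off $\Omega_1$ put $\tau=0$. We take $\Omega_0=\{\tau=\infty\}$.

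**Comparison with a stationary chain.** Let $N\ge\eta_0$. Let $F$, with $0\le F\le N$, be a function of the path from time $N-w$ to time $N$, stopped on leaving $G_N$. Up to a negligible term,
$$
\mathbb E(F;\ \tau>N-w)\le C\sup(\mathbb E_\pi F^r)^{1/r}.\tag{17}
$$
The supremum is over chains started from $\pi$ with deterministic parameter sequences having entries in $[\gamma_-,CB]$.

To prove this, condition on $\mathcal G^{N-2w}$ on the event $\tau>N-2w$. By (10), Lemma A.2 compares the next $2w$ sweeps with the frozen continuation, with $\vartheta=CwR^2/N$. Apply it to $F$ times the indicator that the first $w$ of these sweeps stay in $G_N$. This indicator equals one when $\tau>N-w$. For the continuation, Lemma A.4(2) bounds the restricted law at time $N-w$ by $2\pi$, up to negligible mass. This gives (17).

**Stability.** Let $F$ indicate that the path leaves $G_{N/2}$. Lemma A.4(3), together with a union bound for $U$, gives $\mathbb E_\pi F\le CB^{d+2}R^{-p}$. By (16) and (17),
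$$
\mathbb P(\tau>N-w,\text{ the path leaves $G_{N/2}$ between times $N-w$ and $N$})\le CwN^{-1-\alpha}.\tag{18}
$$
For $N\ge\eta_0$, the interval $[N,2N]$ is covered by $O(N/w)$ such windows. So the probability that $\tau$ falls in this interval through an exit is at most $CN^{-\alpha}$. For $[\eta_0/2,\eta_0]$, the initial domination and Lemma A.4(3) give the bound $C\eta_0^{\alpha/2+1-\beta(p+2)}\le C\eta_0^{-\alpha/2}$.

It remains to control $Q^t$. For $t>\eta_0$, let $I_t$ indicate that $\tau\ge t$ and sweep $t$ stays in $G_t$. For $t\le\eta_0$, let $I_t=1_{\Omega_1}$. Since $2r<p$, inequality (17) gives $\mathbb E(|y^t|^2I_t)\le C$ for $t>\eta_0$. Including the initial phase,
$$\mathbb E\sum_{t\le2N}|y^t|^2I_t\le CN^{1+\alpha/2}\qquad(N\ge\eta_0/2).$$
If $\tau\in[N,2N]$ occurs without an exit, this sum exceeds $N^{1+\alpha}$. Markov's inequality and summation over dyadic intervals now give
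$$
\mathbb P(N\le\tau<\infty)\le CN^{-\alpha/2}\qquad(N\ge\eta_0/2).\tag{19}
$$
In particular, $\mathbb P(\Omega_0^c)\le C/N_0+C\eta_0^{-\alpha/2}\le C\eta_0^{-c}$.

**Convergence.** Lemma A.5 and (18) give some $c_1\in(0,1/4)$ such that, for $N\ge\eta_0$,
$$
\mathbb E\big\{\|\mathbb P(S^N\in\cdot\mid\mathcal G^{N-w})-\pi\|_{TV};\ \tau>N-w\big\}\le CN^{-c_1}.\tag{20}
$$
Together with (19), this proves the total variation bound.

Finally, let $\varphi_N$ now be $\varphi$ clipped at $\pm N^{c_1/2}$, and let $t\in(N,2N]$. Since $2r<p$, we have $\pi(|\varphi-\varphi_N|^r)\le CN^{-c}$. So (17) gives $\mathbb E\{|\varphi-\varphi_N|(S^t);\Omega_0\}\le CN^{-c}$. Put
$$X_t=\{\varphi_N(S^t)-\pi(\varphi_N)\}\,1\{\tau>t-w(t)\}.$$
By (20), $\mathbb E|\mathbb E(X_t\mid\mathcal G^{t-w(2N)})|\le CN^{-c_1/2}$. As in (14), the partial sums of the centred $X_t$ have expected maximal modulus at most $CN^{c_1/2}\sqrt{Nw(2N)}\le CN^{7/8}$. Hence
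$$
\mathbb E\Big\{\max_{N<\eta\le2N}\Big|\sum_{N<t\le\eta}\{\varphi(S^t)-\pi(\varphi)\}\Big|;\ \Omega_0\Big\}\le CN^{1-c}.
$$
The Borel–Cantelli lemma along powers of two proves the strong law on $\Omega_0$. Applied to $V_k$ and $V_kV_k^\top$, it gives $\Gamma^\eta\to\gamma^*$. ∎

## Appendix B. The Copula Families

### B.1 Proof of Proposition 4.3

Drop the index $i$ and write $(u,v)$ for the observation. Each $L$ is positive and continuous, with the Frank density equal to $1$ at $\theta=0$. Let $\xi_1,\xi_2$ be the normal or Student-t quantiles of $u,v$, and put
$$\Theta(z)=\tfrac14\{(\xi_1-\xi_2)^2(1+e^z)+(\xi_1+\xi_2)^2(1+e^{-z})\}.$$
As functions of $z$, the Gaussian and Student-t likelihoods are proportional to
$$\cosh(z/2)\,e^{-\Theta(z)/2}\qquad\text{and}\qquad\cosh(z/2)\{1+\Theta(z)/\nu\}^{-(\nu+2)/2}.$$
With $A=(|\log u|^\theta+|\log v|^\theta)^{1/\theta}$, the Clayton, Gumbel and Frank densities are, respectively,
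$$
\frac{(1+\theta)(uv)^{-1-\theta}}{(u^{-\theta}+v^{-\theta}-1)^{2+1/\theta}},\qquad
\frac{e^{-A}(\log u\log v)^{\theta-1}(A+\theta-1)}{uv\,A^{2\theta-1}},\qquad
\frac{\theta(1-e^{-\theta})e^{-\theta(u+v)}}{(e^{-\theta u}+e^{-\theta v}-e^{-\theta(u+v)}-e^{-\theta})^2}.
$$
So, as $z\to+\infty$, the function $-\log L(z)$ is within $O(1)$ of the following expressions, where $c>0$ depends on the observation.

| Family | $u\ne v$ | $u=v$ |
|---|---|---|
| Gaussian | $ce^z-z/2$ | $-z/2$ |
| Student-t | $(\nu+1)z/2$ | $-z/2$ |
| Clayton, Gumbel | $ce^z-z$ | $-z$ |
| Frank | $cz-\log z$ | $-\log z$ |

As $z\to-\infty$, we have $L\to1$ for Clayton and Gumbel. For the other families, replacing $z$ by $-z$ is equivalent to replacing $v$ by $1-v$.

Let $\psi=0$ on a large interval $[-z_0,z_0]$. On a tail governed by the column $u\ne v$, let $\psi$ be the tabulated expression in $|z|$ minus its value at $z_0$. On any other tail let $\psi=0$. This $\psi$ satisfies Assumption 4.1. The remainder $\rho$ is $O(1+|z|)$, and it is bounded if the observation is not diagonal. This verifies the assumptions in both cases.

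In case 2 the likelihood is bounded. Under the prior, the values $V_{i1},\dots,V_{im}$ assigned to $x_i$ are independent, with densities at most $C(1+|z|)^{-2a-1}$. This gives all moments of order below $2a$.

For the three named families, $L_i(z)\le Ce^{-c|z|}$. With $W_{ik}=\sum_{k'\ne k}V_{ik'}$, it follows that
$$
\pi(|y|>x)\le C\sum_{i,k}\mathbb E_{\mathrm{prior}}\big(e^{-c|V_{ik}+W_{ik}|};\ |V_{ik}|>x\big).
$$
The event $|W_{ik}|\le x/2$ contributes at most $e^{-cx/2}$. Its complement has probability $O(x^{-2a})$ and is empty if $m=1$. On that complement, integration over $V_{ik}$ gives a further factor $O(x^{-2a-1})$. So the tail is $O(x^{-4a-1})$, and it decays exponentially if $m=1$. ∎

### B.2 Proof of Proposition 4.4

**Part 1.** Start with all terminal node values equal to $x$. In each step, the smallest value falls by at most the largest absolute Gaussian increment drawn. For fixed $\gamma$ and $l$, all values therefore remain above $x/2$ with probability tending to one as $x\to\infty$. The target probability of this set tends to zero. The same argument applies to the tree step alone.

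**Part 2.** Choose $T_1$ so that the diagonal observation is alone in a terminal node, with value $\mu$. Restrict all other values in the forest to $[-1,1]$. By the table, the likelihood is at least $ce^{|\mu|/2}$ on a half-line. By (4), the marginal prior decays only polynomially in $\mu$. So (1) has infinite mass.

**Part 3.** Take all trees trivial, let the value of tree $k$ tend to $-\infty$, and keep the others in $[-1,1]$. The likelihood stays bounded below. Since $a\le1$, (4) shows that every average $(\#\mathcal I)^{-1}\sum_{i\in\mathcal I}V_{ik}$ has an infinite posterior second moment.

The posterior variance of this average, clipped at $\pm x$, therefore tends to infinity with $x$. Clipping cannot increase a sample variance. So the weak law for bounded functions forces every entry of $\Gamma^\eta$ to tend to infinity in probability.

In $l$ sweeps of $\mathcal K_\gamma$ from any $s$, the probability of proposing some new value in $[-x,x]$ is at most $Clx/\sqrt{\min\gamma}$. The states whose values all lie in $[-x,x]$ and differ from those of $s$ have posterior mass $\pi(|y|\le x)$. Letting $\eta\to\infty$ and then $x\to\infty$, the expectation in (3) tends to one for every $l$. ∎
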